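\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of the Continelli--Pignotti decay estimate\\ for evolution equations with time-dependent delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an exponentially stable semigroup perturbed by a bounded linear feedback, with a bounded time-dependent delay and a locally integrable coefficient. Continelli and Pignotti proved that this model is well posed, and that its solutions decay exponentially when the coefficient is small enough in the mean. We deduce both results, with the same rate and the same constant, from one weighted inequality for the Duhamel map. No continuation argument and no appeal to Gronwall's lemma are needed. The proof also covers a globally Lipschitz nonlinearity which vanishes at the origin and, for the decay, has a small enough Lipschitz constant.
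\end{abstract}

\section{Introduction}

A feedback usually acts with some lag, and the lag need not be constant in time. This matters for stabilization: very small delays can destroy the decay of a damped hyperbolic system \cite{Datko}, although the decay survives if an undelayed damping dominates the delayed one \cite{NP06}. This note gives a short proof of an abstract result of the second kind, due to Continelli and Pignotti \cite{CP}.

Let $H$ be a Banach space and let $\bar\tau>0$. The model is
\begin{equation}\label{model}
\begin{array}{l}
U'(t)=AU(t)+k(t)BU(t-\tau(t)),\quad t>0,\\[2pt]
U(t)=f(t),\quad t\in[-\bar\tau,0].
\end{array}
\end{equation}
Throughout, the delay $\tau:[0,\infty)\to[0,\bar\tau]$ is measurable, $B$ is a bounded linear operator on $H$, $k\in L^1_{loc}([-\bar\tau,\infty);\RR)$, and $A$ is the generator of a $C_0$-semigroup with
\begin{equation}\label{semigroup}
\|S(t)\|\le Me^{-\omega t},\quad t\ge0,
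\end{equation}
where $M,\omega>0$. We write $U_0=f(0)$ and fix a number $K$ such that
\begin{equation}\label{K}
\int_0^{\bar\tau}|k(s)|\,ds\le K.
\end{equation}
This contains the setting of \cite{CP}, where $H$ is a Hilbert space, $\tau$ is continuous, and $K$ bounds the integral of $|k|$ over every interval $[t-\bar\tau,t]$, $t\ge 0$.

For constant $k$ and $\tau$, the stability of \eqref{model} was studied through Duhamel's formula by Nicaise and Pignotti \cite{NP15,NP18}. Komornik and Pignotti \cite{KP} allowed locally integrable coefficients and Lipschitz delays with $\tau'\le c<1$, a condition which permits the change of variable $r=s-\tau(s)$. Bounded delays that are merely continuous were treated by Pignotti \cite{P}, for semilinear wave-type equations, and in \cite{CP}. For related models with memory or with a delayed source, see \cite{CP2,CBP}.

The closest proofs are those of \cite[Theorem 3.1]{CP} and \cite[Theorem 3.1]{P}. They split Duhamel's integral at $\bar\tau$, introduce the maximum of $e^{\omega t}\|U(t)\|$ over a moving window, derive an integral inequality for this new function, and apply Gronwall's lemma. This follows a classical scheme for retarded equations; see \cite[Appendix C]{Nishiguchi}, and \cite{GH} for sharper Gronwall inequalities with delay. When the delay may vanish, existence takes a separate argument. In \cite{CP} it consists of a local contraction, another Gronwall estimate and a continuation; in \cite{KP,P} it rests on approximating $\tau$ by $\tau+\varepsilon$.

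Here all these steps are replaced by the single inequality \eqref{key}. Applied to a difference of two functions, it shows that the Duhamel map is a contraction on a time interval of any finite length. Applied to the solution at one point, it gives the decay estimate after cancelling a term. Apart from elementary properties of the integral, the decay estimate uses no outside result, and well-posedness uses only the contraction principle.

The ingredients are not new. We take the use of Duhamel's formula with the factor $e^{\omega t}$ from the papers above. Exponentially weighted norms are due to Bielecki \cite{Bielecki}, and are known to give bounds together with global existence \cite{Corduneanu}. The contraction constant $1-e^{-LT}$ for an $L$-Lipschitz Volterra equation is textbook material (see e.g.\ \cite{GD}). Finally, for scalar inequalities without delay, cancellation at a maximum point is a folklore proof of Gronwall's lemma. Our contribution is to observe that one weight serves both purposes and, being monotone, absorbs the delay with no loss in the constants of \cite{CP}. The usual a priori bound for a contraction does not achieve this; see Remark \ref{why}.

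Section \ref{well} contains the inequality and the well-posedness theorem, and Section \ref{stab} the main theorem. A Lipschitz term is added in Section \ref{nonlin}. In Section \ref{examples} we recover the applications given in \cite{CP}.

\section{Well-posedness}\label{well}

As in \cite{CP}, a (weak) solution of \eqref{model} is a function $U\in C([-\bar\tau,\infty);H)$ which equals $f$ on $[-\bar\tau,0]$ and satisfies Duhamel's formula
\begin{equation}\label{Duhamel}
U(t)=S(t)U_0+\int_0^tS(t-s)k(s)BU(s-\tau(s))\,ds,\quad t\ge0.
\end{equation}
For $T>0$ and $V\in C([-\bar\tau,T];H)$, set $\Gamma V=V$ on $[-\bar\tau,0]$ and
\[
\Gamma V(t)=S(t)V(0)+\int_0^tS(t-s)k(s)BV(s-\tau(s))\,ds,\quad t\in[0,T].
\]
The function $s\mapsto k(s)BV(s-\tau(s))$ lies in $L^1(0,T;H)$, so $\Gamma V$ is continuous by dominated convergence. Thus $\Gamma$ is a linear map of $C([-\bar\tau,T];H)$ into itself.

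We use the nondecreasing weight
\[
w(t)=\exp\int_0^ta(s)\,ds,\qquad\text{where}\quad a(s)=M\|B\|e^{\omega\bar\tau}|k(s)|.
\]
It is locally absolutely continuous, with $w'=aw$ almost everywhere and $w(0)=1$. The size of $V$ on $[0,T]$ and on $[-\bar\tau,0]$ is measured respectively by
\[
|V|_T=\max_{t\in[0,T]}\frac{e^{\omega t}\|V(t)\|}{w(t)},\qquad
N(V)=M\Big(\|V(0)\|+e^{\omega\bar\tau}K\|B\|\max_{r\in[-\bar\tau,0]}e^{\omega r}\|V(r)\|\Big).
\]

\begin{Lemma}\label{lemma}
For every $V\in C([-\bar\tau,T];H)$ and $t\in[0,T]$,
\begin{equation}\label{key}
e^{\omega t}\|\Gamma V(t)\|\le N(V)+(w(t)-1)\,|V|_T.
\end{equation}
\end{Lemma}

\begin{proof}
Let $m$ be the maximum appearing in $N(V)$. Take $s\in[0,T]$ and put $r=s-\tau(s)$. If $r\ge0$, then $e^{\omega r}\|V(r)\|\le|V|_T\,w(r)\le|V|_T\,w(s)$. If $r<0$, then $s<\bar\tau$ and $e^{\omega r}\|V(r)\|\le m$. Since $s\le r+\bar\tau$, in either case
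\begin{equation}\label{pointwise}
Me^{\omega s}\|k(s)BV(s-\tau(s))\|\le a(s)\big(m\,\chi_{[0,\bar\tau]}(s)+|V|_T\,w(s)\big),
\end{equation}
where $\chi$ denotes the characteristic function. Hence, by \eqref{semigroup},
\[
e^{\omega t}\|\Gamma V(t)\|\le M\|V(0)\|+m\int_0^{\bar\tau}a(s)\,ds+|V|_T\int_0^ta(s)w(s)\,ds.
\]
By \eqref{K}, the first two terms add up to at most $N(V)$. The last integral equals $w(t)-1$.
\end{proof}

\begin{Theorem}[{cf.\ \cite[Theorem 2.1]{CP}}]\label{wellposed}
For each $f\in C([-\bar\tau,0];H)$, problem \eqref{model} has exactly one solution.
\end{Theorem}

\begin{proof}
Fix $T>0$ and let $X_T$ be the set of continuous extensions of $f$ to $[-\bar\tau,T]$. This set is nonempty and invariant under $\Gamma$. It is complete for the distance $|V-W|_T$, which is equivalent on $X_T$ to the uniform distance. If $V,W\in X_T$, then $N(V-W)=0$, so dividing \eqref{key} by $w(t)$ gives
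\[
|\Gamma V-\Gamma W|_T\le\Big(1-\frac1{w(T)}\Big)|V-W|_T.
\]
By the contraction principle, $\Gamma$ has exactly one fixed point in $X_T$. A fixed point restricts to a fixed point on any shorter interval. So the fixed points for different $T$ agree, and they define the unique solution.
\end{proof}

\section{Exponential stability}\label{stab}

The smallness condition of \cite{CP} asks for constants $\gamma\ge0$ and $\omega'\in[0,\omega)$ such that
\begin{equation}\label{small}
M\|B\|e^{\omega\bar\tau}\int_0^t|k(s)|\,ds\le\gamma+\omega't,\quad t\ge0.
\end{equation}
In our notation it reads $w(t)\le e^{\gamma+\omega't}$. We can now prove the main theorem.

\begin{Theorem}[{cf.\ \cite[Theorem 3.1]{CP}}]\label{main}
If \eqref{small} holds and $f\in C([-\bar\tau,0];H)$, then the solution of \eqref{model} obeys, for all $t\ge0$,
\begin{equation}\label{decay}
\|U(t)\|\le Me^\gamma\Big(\|U_0\|+e^{\omega\bar\tau}K\|B\|\max_{s\in[-\bar\tau,0]}\|e^{\omega s}f(s)\|\Big)e^{-(\omega-\omega')t}.
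\end{equation}
\end{Theorem}

\begin{proof}
Fix $T>0$ and let $t_*\in[0,T]$ attain the maximum that defines $|U|_T$. Since $\Gamma U=U$, inequality \eqref{key} at $t_*$ says that
\[
w(t_*)\,|U|_T\le N(f)+(w(t_*)-1)\,|U|_T,
\]
that is, $|U|_T\le N(f)$. As $T$ is arbitrary, for all $t\ge0$ we have
\[
\|U(t)\|\le N(f)\,w(t)e^{-\omega t}\le N(f)\,e^{\gamma}e^{-(\omega-\omega')t},
\]
which is \eqref{decay}.
\end{proof}

\begin{Remark}\label{why}
It is important to keep the factor $w(t)-1$ in \eqref{key} until $t$ has been chosen. The contraction constant $q=1-1/w(T)$ alone gives $|U|_T\le N(f)/(1-q)=N(f)w(T)$, hence only the rate $\omega-2\omega'$. A heavier weight $w^p$ with $p>1$, as is customary in Bielecki's method, gives $q=1/p$ for every $T$, but only the rate $\omega-p\omega'$. When $\omega'>0$, both rates are worse than the one in \eqref{decay}.
\end{Remark}

\section{A nonlinear model}\label{nonlin}

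Let $G:H\to H$ satisfy $G(0)=0$ and $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y\in H$. We turn to
\begin{equation}\label{modelNL}
\begin{array}{l}
U'(t)=AU(t)+k(t)BU(t-\tau(t))+G(U(t)),\quad t>0,\\[2pt]
U(t)=f(t),\quad t\in[-\bar\tau,0].
\end{array}
\end{equation}
Solutions are defined by adding $\int_0^tS(t-s)G(U(s))\,ds$ to the right-hand side of \eqref{Duhamel}. Likewise, let $\tilde\Gamma V=V$ on $[-\bar\tau,0]$ and $\tilde\Gamma V(t)=\Gamma V(t)+\int_0^tS(t-s)G(V(s))\,ds$ on $[0,T]$.

Only the weight changes: in this section $|\cdot|_T$ is formed with $\tilde w(t)=e^{MLt}w(t)$. Let $V,W\in C([-\bar\tau,T];H)$. Inequality \eqref{pointwise} holds for $V-W$ and $\tilde w$, because its proof only requires the weight to be positive and nondecreasing. We add to it
\[
Me^{\omega s}\|G(V(s))-G(W(s))\|\le ML\,|V-W|_T\,\tilde w(s)
\]
and integrate, using $(a+ML)\tilde w=\tilde w'$. In place of \eqref{key} we obtain
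\begin{equation}\label{keyNL}
e^{\omega t}\|\tilde\Gamma V(t)-\tilde\Gamma W(t)\|\le N(V-W)+(\tilde w(t)-1)\,|V-W|_T,\quad t\in[0,T].
\end{equation}

\begin{Theorem}[{cf.\ \cite[Theorem 4.1]{CP}}]
For each $f\in C([-\bar\tau,0];H)$, problem \eqref{modelNL} has exactly one solution.
\end{Theorem}

\begin{proof}
By \eqref{keyNL}, $\tilde\Gamma$ is a contraction of $X_T$ with constant $1-1/\tilde w(T)$, for every $T>0$. Its fixed points fit together as in Theorem \ref{wellposed}.
\end{proof}

\begin{Theorem}[{cf.\ \cite[Theorem 4.2]{CP}}]
If \eqref{small} holds, $ML<\omega-\omega'$ and $f\in C([-\bar\tau,0];H)$, then the solution of \eqref{modelNL} obeys, for all $t\ge0$,
\[
\|U(t)\|\le Me^\gamma\Big(\|U_0\|+e^{\omega\bar\tau}K\|B\|\max_{s\in[-\bar\tau,0]}\|e^{\omega s}f(s)\|\Big)e^{-(\omega-\omega'-ML)t}.
\]
\end{Theorem}

\begin{proof}
Take $V=U$ and $W=0$ in \eqref{keyNL}; both are fixed by $\tilde\Gamma$. At a point $t_*$ where $|U|_T$ is attained we get $\tilde w(t_*)|U|_T\le N(f)+(\tilde w(t_*)-1)|U|_T$. Thus $|U|_T\le N(f)$ for every $T$, and it remains to use $\tilde w(t)\le e^{\gamma+(\omega'+ML)t}$.
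\end{proof}

\section{Examples}\label{examples}

We close with the applications considered in \cite[Section 5]{CP}. Let $\Omega\subset\RR^d$ be a bounded domain with $C^2$ boundary, let $\mathcal O,\tilde{\mathcal O}\subset\Omega$ be open, and let $\alpha>0$. The damped wave equation
\begin{equation}\label{wave}
u_{tt}(t)-\Delta u(t)+\alpha\chi_{\mathcal O}\,u_t(t)+k(t)\chi_{\tilde{\mathcal O}}\,u_t(t-\tau(t))=0\ \text{ in }\Omega,\qquad u(t)=0\ \text{ on }\partial\Omega,
\end{equation}
is problem \eqref{model} for $U=(u,u_t)$ in $H=H_0^1(\Omega)\times L^2(\Omega)$, with
\[
\|(u,v)\|^2=\int_\Omega\big(|\nabla u|^2+|v|^2\big)dx,\quad A(u,v)=(v,\Delta u-\alpha\chi_{\mathcal O}v),\quad B(u,v)=(0,-\chi_{\tilde{\mathcal O}}v).
\]
Condition \eqref{semigroup} is now a requirement on the damping region. It holds, for example, when $\mathcal O$ is the intersection of $\Omega$ with a neighborhood of $\partial\Omega$ \cite{Zuazua}. The energy used in \cite{CP} is
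\[
E(t)=\frac12\|U(t)\|^2+\frac12\int_{t-\bar\tau}^t|k(s)|\int_{\tilde{\mathcal O}}|u_t(x,s)|^2\,dx\,ds.
\]

\begin{Corollary}\label{energy}
Suppose that \eqref{semigroup} and \eqref{small} hold, and that $\int_{t-\bar\tau}^t|k(s)|\,ds\le K$ for all $t\ge0$. Then, for each history $f\in C([-\bar\tau,0];H)$, there is a constant $C$ such that the solution of \eqref{wave} satisfies $E(t)\le Ce^{-2(\omega-\omega')t}$ for all $t\ge0$.
\end{Corollary}

\begin{proof}
Put $\beta=\omega-\omega'$, and let $C_0$ be the larger of $e^\gamma N(f)$ and $\max_{[-\bar\tau,0]}\|f\|$. By Theorem \ref{main}, $\|U(s)\|\le C_0e^{-\beta s}$ for all $s\ge-\bar\tau$. Therefore $E(t)\le\frac12C_0^2\,(1+Ke^{2\beta\bar\tau})\,e^{-2\beta t}$.
\end{proof}

\begin{Remark}
For the elasticity system with Lam\'e coefficients $\lambda,\mu>0$, the unknown $u$ takes values in $\RR^d$. One replaces $\Delta u$ by $\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u$, and $|\nabla u|^2$ by $\mu|\nabla u|^2+(\lambda+\mu)|\operatorname{div}u|^2$. Corollary \ref{energy} and its proof are unchanged, with \eqref{semigroup} now assumed for the undelayed elastic system.
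\end{Remark}

\end{document}
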